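# The Speedup–Accuracy Law of Coreset Variational Inference for DPGMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing $N$ observations by an importance-weighted coreset of $M$ points makes an iteration of variational inference $s=N/M$ times cheaper. We determine the cost of this speedup in the Dirichlet process Gaussian mixture model. Suppose the data come from a fixed finite Gaussian mixture in $\mathbb R^D$ and the truncation level does not constrain the fit. Then, up to logarithmic factors, the excess held-out log loss is $s^{1+D/2}/N$ and the fit has $s^{D/2}$ occupied clusters. The loss is $s^{D/2}$ times the parametric rate $1/M$, so a coreset of a given size gets worse as the data set grows. The lower bound covers a broad class of sampling distributions, as well as local optima. Rescaling either the weights or one hyperparameter removes the extra factor.

## 1 Introduction

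Borsos et al. (2017) fit the Dirichlet process Gaussian mixture model (DPGMM) by running weighted coordinate ascent variational inference (CAVI) on a lightweight coreset (Bachem et al., 2017). Their paper closes with an empirical plot of held-out error against speedup. We ask what law governs such a curve when the model is free to choose its number of components.

Existing theory does not say. Coreset guarantees for Gaussian mixtures control the training objective for a prescribed number of components (Borsos et al., 2017; Lucic et al., 2018; Feldman et al., 2019). Convergence rates for variational mixtures treat observations of weight at most one (Chérief-Abdellatif and Alquier, 2018; Zhang and Gao, 2020). With unit weights, the variational objective selects the right order of a finite mixture (Wang and Yang, 2024). The exact Dirichlet process posterior does add clusters (Miller and Harrison, 2013), but only logarithmically many in the setting of Ascolani (2026).

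The closest result is due to Campbell (2024). In regular finite-dimensional models, he shows that an importance-weighted coreset posterior is at KL divergence $\Omega(s)$ from the full posterior. This is the ordinary sampling noise of $M$ points, and corresponds to a held-out error of order $1/M$.

In this paper, we show that the DPGMM pays a polynomially larger price, and we find its exponent. We prove matching upper and lower bounds on the held-out error and on the number of clusters. We also show that the variational fit is at divergence $\Omega(s^{1+D/2})$ from the full posterior. The cause is that the weights act as an inverse squared bandwidth. This observation yields two remedies, and it shows that for smooth densities some speedup is compatible with the known full-data rate.

## 2 Background

The data $\mathbf X=(x_1,\dots,x_N)$ are i.i.d. from a density $p_0$ on $\mathbb R^D$. We assume throughout that $p_0(x)\le C_0e^{-\|x\|^2/C_0}$ for some $C_0$, and that $p_0$ is bounded away from zero on some cube $Q$.

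We write $L=\ln N$. Positive constants $c,C$ depend only on $D$, $p_0$ and the hyperparameters, and may change between occurrences. "With high probability" means with probability at least $1-C/N$, for all large $N$. We use $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ and $\mathrm{TV}(p,p')=\frac12\int|p-p'|$.

### 2.1 Variational Inference

At truncation level $T$, the prior $\Pi_T$ draws $v_t\sim\mathrm{Beta}(1,\alpha)$ for $t<T$ and sets $v_T=1$. It draws each $(\mu_t,\Lambda_t)$ from a Normal-Wishart law with parameters $(\mu_0,\beta_0,V_0,\nu_0)$, where $\nu_0>D-1$. The density is
$$p_\theta=\sum_t\pi_t\,\mathcal N(\mu_t,\Lambda_t^{-1}),\qquad \pi_t=v_t\prod_{j<t}(1-v_j).$$

The family $\mathcal Q_T$ consists of products of Beta and Normal-Wishart factors (Blei and Jordan, 2006). For $q\in\mathcal Q_T$, put
$$\tilde\pi_t=e^{\mathbb E_q\ln\pi_t},\quad \tilde g_t(x)=e^{\mathbb E_q\ln\mathcal N(x|\mu_t,\Lambda_t^{-1})},\quad \tilde p_q=\sum_t\tilde\pi_t\tilde g_t,\quad \bar p_q=\mathbb E_q\,p_\theta .$$
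For points $y_i$ with weights $\gamma_i$, maximizing the weighted evidence lower bound over the responsibilities gives
$$\mathcal L(q)=\sum_i\gamma_i\ln\tilde p_q(y_i)-\mathrm{KL}(q\|\Pi_T).$$
This is the objective of weighted CAVI. Component $t$ receives the weight $N_t=\sum_i\gamma_i\tilde\pi_t\tilde g_t(y_i)/\tilde p_q(y_i)$. We call $q\in\mathcal Q_T$ *optimal* if $\mathcal L(q)\ge\sup_{\mathcal Q_T}\mathcal L-1$.

### 2.2 Coresets

Let $\rho_1,\dots,\rho_N$ be sampling probabilities with $\rho_n\ge1/(2N)$. They may otherwise depend arbitrarily on $\mathbf X$. Uniform sampling and lightweight coresets both qualify. Draw $M\le N$ independent indices $I_i$ from $\rho$ and set
$$y_i=x_{I_i},\qquad \omega_i=\frac1{N\rho_{I_i}}\le2,\qquad\gamma_i=s\,\omega_i.$$
The *standard weights* have $s=N/M$, the speedup per iteration. To study other weightings we allow any $s\in[1,N^2]$. Write
$$W=sM,\qquad\kappa=s^{D/2}.$$

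We measure the excess held-out log loss by
$$\mathrm{err}(q)=\mathrm{KL}(p_0\|\hat p_q),\qquad\hat p_q=\frac{W\bar p_q+\alpha\,p_{\rm new}}{W+\alpha}.$$
Here $p_{\rm new}$ is the Student prior predictive, the usual term for an unseen cluster. If this term is omitted, our lower bounds are unchanged and our upper bounds hold for $H^2(p_0,\bar p_q)$.

## 3 The Price of a Speedup

### 3.1 Why do the weights matter?

We begin with a heuristic. A bump of width $\sigma$ that fits a chance fluctuation of the sample gains order one in unweighted log-likelihood. The Wishart prior charges order $\sigma^{-2}$ for it. Weighting multiplies the gain by $s$ and leaves the charge unchanged. Bumps are therefore profitable down to width $s^{-1/2}$. There is room for $\kappa$ of them, and each adds about $1/M$ to the held-out loss.

### 3.2 The law

Fix a sufficiently large constant $A$. We consider standard weights and coreset sizes in the range
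$$N^{D/(D+2)}L^{A}\le M\le NL^{-A}.\tag{1}$$
Up to logarithms, this range runs from constant error to no speedup. It implies $s\ge L^A$ and $\kappa/M\le L^{-A}$.

**Theorem 3.1.** *Let $p_0$ be a mixture of $K_0$ Gaussians. Use standard weights, assume (1), and fix $T\ge s^{D/2}L^A$. With high probability, every optimal $q\in\mathcal Q_T$ has the following properties.*

*(a) The held-out error satisfies*
$$c\,\frac{s^{1+D/2}}N\le\mathrm{err}(q)\le L^C\,\frac{s^{1+D/2}}N.$$

*(b) At most $s^{D/2}L^C$ components have $N_t\ge1$, and at least $c\,s^{D/2}/L^2$ have $N_t\ge sL^{-A}$.*

*(c) $\mathrm{KL}\big(q\,\|\,\Pi_T(\cdot|\mathbf X)\big)\ge c\,s^{1+D/2}$.*

The rate in (a) equals $\kappa/M=N^{D/2}/M^{1+D/2}$. For example, take data from a single planar Gaussian and $M=N^{2/3}$. The fit has about $N^{1/3}$ clusters and error $N^{-1/3}$, although $M$ observations suffice for error $N^{-2/3}$.

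### 3.3 General densities and local optima

Theorem 3.1 rests on a result that requires neither a finite mixture nor global optimization. Define the *deficit* of $q$ relative to the true density as
$$\Delta(q)=\frac1W\Big(\sum_i\gamma_i\ln p_0(y_i)-\mathcal L(q)\Big)_+ .$$
A *birth* turns $q\in\mathcal Q_T$ into an element of $\mathcal Q_{T+1}$ by placing one new Beta factor and one new Normal-Wishart factor in front of the old ones. It is a minimal version of the moves of Hughes and Sudderth (2013).

**Theorem 3.2.** *With high probability, the following hold simultaneously for all $T$ and all $q\in\mathcal Q_T$.*

*(a) For the given $M\le N$ and $s\in[1,N^2]$,*
$$\mathrm{err}(q)\le L^C\Big(\frac{\min\{T,\kappa\}}M+\Delta(q)\Big).$$

*(b) Suppose the weights are standard and (1) holds. If $\Delta(q)\le L^{-A/4}\sqrt{\kappa/M}$, then either some birth raises $\mathcal L$ by more than $cs$, or*
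$$\mathrm{TV}(p_0,\bar p_q)\ge c\sqrt{\kappa/M}\qquad\text{and}\qquad\mathrm{err}(q)\ge c\,\kappa/M.$$

Thus an optimizer that fits the coreset well and accepts profitable births cannot stop at a more accurate solution. The extra factor can, however, be removed without changing the sample.

**Corollary 3.2.1.** *Let $p_0$ be a mixture of $K_0$ Gaussians, $M\le N$ and $T>K_0$. With high probability, every optimal $q$ has $\mathrm{err}(q)\le L^C/M$ under either of these changes:*

1. *the weights are rescaled to $s=1$;*
2. *the standard weights are kept and $V_0^{-1}$ is replaced by $sV_0^{-1}$.*

Borsos et al. (2017) observe that their additive error term resembles a Tikhonov penalty on $\sum_t\mathrm{Tr}\,\Lambda_t$. The second change imposes such a penalty, at a strength that suffices.

Call $p_0$ *$\beta$-smooth* if for every $\sigma\in(0,1]$ there is a probability measure $G_\sigma$ with $H^2\big(p_0,G_\sigma*\mathcal N(0,\sigma^2I)\big)\le C\sigma^{2\beta}$. Shen et al. (2013) establish this property for locally $\beta$-Hölder densities under integrability conditions.

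**Corollary 3.2.2.** *Let $p_0$ be $\beta$-smooth, $T\ge N$ and $s_*=N^{2/(2\beta+D+2)}$. With high probability, every optimal $q$ satisfies the following.*

1. *With standard weights and $s\le s_*$, $\ \mathrm{err}(q)\le L^CN^{-2\beta/(2\beta+D+2)}$.*
2. *With standard weights, $s\ge s_*$ and (1), both bounds of Theorem 3.1(a) hold.*
3. *With $s=M^{2/(2\beta+D)}$, $\ \mathrm{err}(q)\le L^CM^{-2\beta/(2\beta+D)}$.*

The first rate is the squared Hellinger rate that Canale and De Blasi (2017) obtain from the full data with inverse-Wishart covariances. The third is the Hölder minimax rate for $M$ observations. They note that rescaling the prior recovers the minimax rate; here the weights do so.

## 4 Discussion

Truncation offers a third form of protection. For a finite mixture and $T>K_0$, Theorem 3.2(a) and equation (10) below bound the error of an optimal fit by $TL^C/M$. But under (1), whenever $T\le\kappa L^{-A}$, part (b) then shows that a birth gains more than $cs$. Raising $T$ until the objective levels off therefore gives up this protection. The experiments of Borsos et al. (2017) use $T=100$ and $D\ge10$, so $T<\kappa$ as soon as $s\ge3$. This suggests that truncation regularized those fits, although our fixed-dimension asymptotics cannot establish it.

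We have not proved a matching lower bound on the error for $T\ll\kappa$, and we have not optimized the logarithms. The lower bounds also do not cover optimized coreset weights, or CAVI runs that stall while a profitable birth remains.

## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. *arXiv:2606.29109*.

Bachem, O., Lucic, M., and Krause, A. (2017). Scalable and distributed clustering via lightweight coresets. *arXiv:1702.08248*.

Blei, D. M. and Jordan, M. I. (2006). Variational inference for Dirichlet process mixtures. *Bayesian Analysis*, 1.

Borsos, Z., Bachem, O., and Krause, A. (2017). Variational inference for DPGMM with coresets.

Campbell, T. (2024). General bounds on the quality of Bayesian coresets. In *NeurIPS*.

Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli*, 23.

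Chérief-Abdellatif, B.-E. and Alquier, P. (2018). Consistency of variational Bayes inference for estimation and model selection in mixtures. *Electronic Journal of Statistics*, 12.

Feldman, D., Kfir, Z., and Wu, X. (2019). Coresets for Gaussian mixture models of any shape. *arXiv:1906.04895*.

Ghosal, S. and van der Vaart, A. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Annals of Statistics*, 35.

Hughes, M. C. and Sudderth, E. B. (2013). Memoized online variational inference for Dirichlet process mixture models. In *NIPS*.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11.

Lucic, M., Faulkner, M., Krause, A., and Feldman, D. (2018). Training Gaussian mixture models at scale via coresets. *JMLR*, 18.

Miller, J. W. and Harrison, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. In *NIPS*.

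Shen, W., Tokdar, S. T., and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Wang, C. and Yang, Y. (2024). Estimating the number of components in finite mixture models via variational approximation. *arXiv:2404.16746*.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23.

Zhang, F. and Gao, C. (2020). Convergence rates of variational posterior distributions. *Annals of Statistics*, 48.

## 5 Supplementary materials

No constant below depends on $A$, which is chosen last. Write
$$P_0f=\int fp_0,\qquad P_{\mathbf X}f=\frac1N\sum_nf(x_n),\qquad P_{\mathbf C}f=\frac1M\sum_i\omega_if(y_i).$$
With $\mathrm{KL}(q)=\mathrm{KL}(q\|\Pi_T)$, we have $\mathcal L(q)=WP_{\mathbf C}\ln\tilde p_q-\mathrm{KL}(q)$. Note that $P_{\mathbf C}1\le2$ and $W\le N^3$.

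Let $B=\{p_0\ge N^{-3}\}$. This set contains $Q$ and lies in a ball of radius $C\sqrt L$. Outside $B$ we have $p_0\le N^{-5/2}p_0^{1/6}$, so
$$\int_{B^c}(L+\|x\|^2)\,p_0\le N^{-2}.\tag2$$
We work on the high-probability event that all data lie in $B$.

### 5.1 Variational factors

The *cost* of a factor is its KL divergence from its prior. Thus $\mathrm{KL}(q)$ is the sum of all costs. Let $\mathrm{KL}_v(q)$ be the total cost of the Beta factors, and let $\bar\Lambda_t=\mathbb E_q\Lambda_t$. We use the Donsker–Varadhan inequality
$$\mathrm{KL}(q\|\Pi)\ge\mathbb E_qF-\ln\mathbb E_\Pi e^F.\tag3$$

**Lemma 5.1.** *Let $q\in\mathcal Q_T$.*

1. *Each $\tilde g_t$ is a Gaussian density of precision $\bar\Lambda_t$ times a number in $(0,1]$. Moreover, $\sum_t\tilde\pi_t\le1$ and $\tilde p_q\le\bar p_q$.*
2. *The $t$-th Normal-Wishart factor costs at least $c\|\bar\Lambda_t\|-C$.*
3. *$\tilde\pi_t\le\exp\big(\mathrm{KL}_v(q)-c(t-1)\big)$.*

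*Proof.* The function $\ln\tilde g_t$ is quadratic with Hessian $-\bar\Lambda_t$. The rest of the first claim follows from Jensen's inequality.

For the second, apply (3) with $F=c\,\mathrm{Tr}\,\Lambda_t$. The Wishart expectation of $e^F$ is finite for small $c$.

For the third, (3) with $F=-v_j$ shows that the $j$-th Beta factor costs at least $c-\mathbb E_qv_j$. Now use $\tilde\pi_t\le\mathbb E_q\pi_t\le\exp(-\sum_{j<t}\mathbb E_qv_j)$. □

For a Normal-Wishart factor $r$, define $\tilde g_r$ in the same way as $\tilde g_t$.

**Lemma 5.2.**

1. *If $g=\mathcal N(m,\Lambda^{-1})$ with $\Lambda\succeq I/N$, some factor $r$ has $\tilde g_r\ge e^{-C/N^3}g$ and cost at most $C\big(L+(1+\|m\|^2)\|\Lambda\|\big)$.*
2. *For any $q$, $r$ and $w\in[0,1]$, some birth $q'$ satisfies*
$$\tilde p_{q'}\ge e^{-2/N^3}\big((1-w)\tilde p_q+w\tilde g_r\big),\qquad\mathrm{KL}(q')\le\mathrm{KL}(q)+\mathrm{cost}(r)+CL.$$
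3. *For factors $r_1,\dots,r_k$ with $k<T$, and $a_j\ge0$ with $\sum_j a_j\le1$, some $q'\in\mathcal Q_T$ satisfies*
$$\mathcal L(q')\ge WP_{\mathbf C}\ln\sum_ja_j\tilde g_{r_j}-\sum_j\mathrm{cost}(r_j)-CkL.$$

*Proof.* Put $\nu=N^3$ and let $\psi$ be the digamma function. For the first claim, take the parameters $(m,\nu,\Lambda/\nu,\nu)$. Then
$$\ln\frac{\tilde g_r}g=\frac12\sum_{d=1}^D\Big[\psi\Big(\frac{\nu+1-d}2\Big)-\ln\frac\nu2\Big]-\frac D{2\nu}=O(1/\nu).$$
Stirling's formula in the closed form of the Normal-Wishart divergence gives the cost
$$\tfrac12\mathrm{Tr}(V_0^{-1}\Lambda)+\tfrac{\beta_0}2(m-\mu_0)^\top\Lambda(m-\mu_0)-\tfrac{\nu_0}2\ln|V_0^{-1}\Lambda|+O(L).$$

For the second, give the new stick the law $\mathrm{Beta}(\nu w+1,\nu(1-w)+1)$. Since $\psi(x+1)\ge\ln x$ and $\psi(x)\le\ln x$,
$$e^{\mathbb E\ln v}\ge\frac{\nu w}{\nu+2},\qquad e^{\mathbb E\ln(1-v)}\ge\frac{\nu(1-w)}{\nu+2}.$$
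This Beta density is at most $C\nu^{3/2}$, and $|\mathbb E\ln(1-v)|\le CL$. Its cost is therefore at most $CL$. The old factors keep their costs.

For the third, discard zero weights and normalize the others, which only increases the right side. Start from the prior $\Pi_{T-k}\in\mathcal Q_{T-k}$, whose cost is zero. Apply $k$ births with $w=a_j/(a_1+\dots+a_j)$. □

### 5.2 Uniform deviation bounds

Say that a function $p\ge0$ with $\int p\le1$ has *size* $k\ge1$ if, on $B$, it is uniformly within $N^{-6}$ of a combination of at most $k$ Gaussian densities. The combination must have nonnegative weights of sum at most one, and precisions of norm at most $N^4$.

The first part of the next lemma is a version of local moment matching (Ghosal and van der Vaart, 2007).

**Lemma 5.3.**

1. *Fix $\zeta>0$ and let $1\le\lambda\le N^4$. Consider any mixture, of total weight at most one, of Gaussian densities with $\|\Lambda\|\le\lambda$, each possibly multiplied by a number in $(0,1]$. On $B$, it is within $N^{-\zeta}$ of a mixture of at most $C_\zeta\lambda^{D/2}L^{3D/2}$ of the same functions, with the same total weight.*
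2. *For $k\le N$, the functions of size $k$ admit a deterministic $2N^{-6}$-net in the supremum norm on $B$, consisting of at most $e^{CkL}$ nonnegative functions.*

*Proof.* Each function in the first claim is entire and obeys $|g(x+iy)|\le\lambda^{D/2}e^{\lambda\|y\|^2/2}$. Cover $B$ by $C(\lambda L)^{D/2}$ balls of radius $\lambda^{-1/2}$. If $x$ lies in the ball centered at $x_0$, then $z\mapsto g(x_0+z(x-x_0))$ is bounded by $e^2\lambda^{D/2}$ for $|z|\le2$. By Cauchy's estimate, the Taylor polynomial of degree $d$ at $x_0$ has error at most $e^2\lambda^{D/2}2^{-d}$. This is at most $N^{-\zeta}/2$ for some $d\le C_\zeta L$. There are at most $C_\zeta\lambda^{D/2}L^{3D/2}$ Taylor coefficients in total. Carathéodory's theorem matches all of them and the total weight.

For the second claim, write a weighted component as $e^{-F}$. Here $F$ is a convex quadratic with Hessian norm at most $N^4$, and $\min F\ge-2DL$. Discard the component if it is below $N^{-7}$ throughout $B$. Otherwise some $x_0\in B$ has $F(x_0)\le7L$, and
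$$\|\nabla F(x_0)\|^2\le2N^4\big(F(x_0)-\min F\big)\le CN^4L.$$
All coefficients of $F$ are then at most $N^5$ in absolute value. Rounding them to multiples of $N^{-2D-8}$ changes $e^{-F}$ by at most $N^{-7}$ on $B$. This leaves $e^{CL}$ choices per component. □

Define
$$f_p=1_B\ln\frac{p+p_0}{2p_0},\qquad u_p=1_B\Big(1-\frac{p_0}p\Big)_+,\qquad h^2(p)=2-2\int_B\sqrt{pp_0},$$
with $u_p=0$ where $p=0$. The use of $f_p$ is standard (van de Geer, 2000). Every probability density $p'\ge p$ satisfies $H^2(p_0,p')\le h^2(p)$.

**Lemma 5.4.** *With high probability, for every $k$ and every $p$ of size $k$,*
$$P_{\mathbf C}f_p\le-\frac{h^2(p)}{32}+\frac{CkL^2}M,\qquad P_{\mathbf C}u_p\le2P_0u_p+\frac{CkL}M.$$

*Proof.* For a fixed bounded $f$ and $\tau\ge1$, with probability at least $1-Ce^{-\tau}$,
$$|P_{\mathbf C}f-P_0f|\le C\sqrt{P_0f^2\,\tau/M}+C\|f\|_\infty\tau/M.\tag4$$
To see this, apply Bernstein's inequality to $P_{\mathbf X}f$ and $P_{\mathbf X}f^2$, and then to $P_{\mathbf C}f$ given $\mathbf X$. The summands of $P_{\mathbf C}f$ have mean $P_{\mathbf X}f$, second moment at most $2P_{\mathbf X}f^2$, and absolute value at most $2\|f\|_\infty$.

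We have $|f_p|\le CL$ and $0\le u_p\le1$. Both functions are $N^3$-Lipschitz in $p$ for the supremum norm on $B$. A union bound over the nets therefore gives (4), with $\tau=CkL$, for all $f_p$ and $u_p$ of size $k\le N$. For $k>N$ that bound is trivial. The second claim follows from $u_p^2\le u_p$.

For the first claim, let
$$z=\sqrt{\frac{p+p_0}{2p_0}},\qquad\eta=\int_B(z-1)^2p_0,\qquad\delta=1-\int_Bp.$$
From $\ln z^2\le(z^2-1)-(z-1)^2$ and (2), we get $P_0f_p\le N^{-2}-\delta/2-\eta$. Since $z\ge2^{-1/2}$, we also have $P_0f_p^2\le8\eta$. Thus (4) yields
$$P_{\mathbf C}f_p\le-(\delta+\eta)/2+CkL^2/M.$$
Finally, $|\sqrt p-\sqrt{p_0}|\le4|z-1|\sqrt{p_0}$ gives $h^2(p)\le16\eta+\delta+N^{-2}$. □

We also need a comparison of the kind used by Wong and Shen (1995).

**Lemma 5.5.** *Let $p$ be a density with $p\ge N^{-C}$ on $B$. Put $\ell=1_B\max\{\ln(p_0/p),-1\}$ and $H=H(p_0,p)$. Then $P_0\ell\le CLH^2+2/N$ and $P_0\ell^2\le CL^2H^2$.*

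*Proof.* On $B$, the ratio $z=\sqrt{p/p_0}$ is at least $N^{-C}$. Hence $|\ell|\le CL|z-1|$ and $\ell\le2(1-z)+CL(z-1)^2$. Integrate these inequalities. By Cauchy–Schwarz and (2),
$$\int_B2(1-z)p_0\le H^2+2\int_{B^c}\sqrt{pp_0}\le H^2+2/N.\qquad\square$$

### 5.3 Proof of Theorem 3.2(a)

The term $p_{\rm new}$ ensures $\hat p_q(x)\ge N^{-C}(1+\|x\|)^{-C}$. So $\mathrm{err}(q)\le CL$ always, and we may assume $\Delta=\Delta(q)\le1$. Then $\mathcal L(q)\ge-W(6L+1)$.

Let $\lambda_*=\max\{1,\max_t\|\bar\Lambda_t\|\}$. Lemma 5.1 gives $\mathcal L(q)\le WD\ln\lambda_*-c\lambda_*+C$. Since $W\le N^3$, the two bounds force $\lambda_*\le N^4$.

Suppose $\tilde p_q$ has size $k$. On $B$ we have $\ln(p/p_0)\le2f_p$, so Lemma 5.4 gives
$$\frac{h^2(\tilde p_q)}{16}+\frac{\mathrm{KL}(q)}W\le\Delta+\frac{CkL^2}M.\tag5$$

Call a component *sharp* if $\|\bar\Lambda_t\|>sL^3$, and let $k_\sharp$ be the number of sharp components. Applying Lemma 5.3 to the others shows that $\tilde p_q$ has size $k\le k_\sharp+C\kappa L^{3D}$. Lemma 5.1 gives $\mathrm{KL}(q)/W\ge ck_\sharp L^3/M$. For large $N$, this dominates the term $Ck_\sharp L^2/M$ in (5). Consequently,
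$$k_\sharp,\ k\ \le\ M\Delta+\kappa L^C.\tag6$$

The function $\tilde p_q$ also has size $T$. Using the smaller size in (5),
$$H^2(p_0,\bar p_q)\le h^2(\tilde p_q)\le L^C\big(\min\{T,\kappa\}/M+\Delta\big).$$
By convexity, replacing $\bar p_q$ by $\hat p_q$ adds at most $2\alpha/W$ to $H^2$. Lemma 5.5 now bounds the part of $\mathrm{err}(q)$ that comes from $B$. The rest is at most $CN^{-2}$, by (2) and the lower bound on $\hat p_q$. □

### 5.4 Proof of Theorem 3.2(b)

We use a quantitative form of the gradient condition for mixture likelihoods (Lindsay, 1983), averaged over many possible births.

**Step 1: a grid of bumps.** Let $\varepsilon\in(0,1]$ be a constant to be chosen. Until it is chosen, the other constants do not depend on it.

Divide the cube concentric with $Q$ and of half its side into $J=\lfloor\varepsilon\sqrt s\rfloor^D$ equal cells $Q_j$ of side $\sigma$. Then $\sigma^{-2}\le C\varepsilon^2s$, and (1) gives $L^2\le J\le M/L^2$. Let $g_j$ be the Gaussian density centered at the center of $Q_j$ with covariance $\sigma^2I$. Put $b_j=1_Qg_j/p_0$. Since $p_0$ is bounded above and below on $Q$,
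$$\sum_jb_j\le CJ,\qquad b_j\ge cJ\ \text{ on }Q_j,\qquad1-N^{-1}\le P_0b_j\le1.$$
In particular $P_0b_j^2\le CJ$. By Bernstein's inequality and (4), with high probability every $j$ satisfies
$$|P_{\mathbf X}b_j-1|\le C\sqrt{JL/N},\qquad P_{\mathbf X}(Q_j)\ge c/J,\qquad P_{\mathbf C}b_j\le2.$$

**Step 2: the coreset fluctuates on the grid.** Let $\xi_j=P_{\mathbf C}(b_j-1)$. We claim that with high probability
$$\frac1J\sum_j(\xi_j)_+\ge c_1\sqrt{J/M}.\tag7$$

Condition on an $\mathbf X$ that satisfies the first two bounds above. Then $\xi_j$ is an average of $M$ i.i.d. copies of $Y=\omega\,(b_j(y)-1)$, where
$$|Y|\le CJ,\qquad\mathbb EY^2\le CJ,\qquad|\mathbb EY|\le C\sqrt{JL/N}.$$
At least half of the cells have sampling probability $\rho(Q_j)\le2/J$. For such a cell, Cauchy–Schwarz gives
$$\mathbb EY^2\ge cJ^2\sum_{n:\,x_n\in Q_j}\frac1{N^2\rho_n}\ge cJ^2\,\frac{P_{\mathbf X}(Q_j)^2}{\rho(Q_j)}\ge cJ.$$
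So $\bar\xi_j=\xi_j-\mathbb E\xi_j$ has second moment at least $cJ/M$. Its fourth moment is at most $C(J^2/M^2+J^3/M^3)\le CJ^2/M^2$. By Hölder's inequality,
$$\mathbb E|\bar\xi_j|\ge(\mathbb E\bar\xi_j^2)^{3/2}(\mathbb E\bar\xi_j^4)^{-1/2}\ge c\sqrt{J/M}.$$
Since $N/M\ge L^A$, it follows that $\mathbb E(\xi_j)_+\ge\frac12\mathbb E|\bar\xi_j|-|\mathbb EY|\ge c\sqrt{J/M}$.

Changing one draw changes the left side of (7) by at most $C/M$, because $\sum_jb_j\le CJ$. By McDiarmid's inequality, it is within $C\sqrt{L/M}$ of its mean with high probability. As $J\ge L^2$, this proves (7).

**Step 3: a fit without profitable births follows the fluctuations.** Suppose no birth raises $\mathcal L(q)$ by more than $\varepsilon^2s$. Write $u=u_{\tilde p_q}$. On $B$,
$$g_j/\tilde p_q\ge b_j(1-u).$$
Use Lemma 5.2 to add $g_j$ with weight $w=\varepsilon/\sqrt{JM}$. We have $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, and $P_{\mathbf C}(b_j(1-u)-1)^2\le CJ$. Hence
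$$\begin{aligned}\varepsilon^2s&\ge WP_{\mathbf C}\ln\big(1+w(b_j(1-u)-1)\big)-C(L+\sigma^{-2})\\&\ge Ww\big(\xi_j-P_{\mathbf C}(b_ju)\big)-CWw^2J-C\varepsilon^2s.\end{aligned}$$
Here $Ww=\varepsilon s\sqrt{M/J}$ and $Ww^2J=\varepsilon^2s$. Therefore
$$(\xi_j)_+\le P_{\mathbf C}(b_ju)+C_2\varepsilon\sqrt{J/M}.$$
Choose $\varepsilon=\min\{1,c_1/(2C_2)\}$ and average over $j$. Using (7) and $\sum_jb_j\le CJ$,
$$P_{\mathbf C}u\ge c\sqrt{\kappa/M}.\tag8$$

**Step 4: passing to the population.** By (6) and Lemma 5.4,
$$P_{\mathbf C}u\le2P_0u+L^C\big(\kappa/M+\Delta(q)\big).$$
For large $A$, the last term is $o(\sqrt{\kappa/M})$, by (1) and the assumption on $\Delta(q)$. Also $p_0u\le(\tilde p_q-p_0)_+$. So (8) gives
$$\int_B(\tilde p_q-p_0)_+\ge c\sqrt{\kappa/M}.\tag9$$
Since $\bar p_q\ge\tilde p_q$, the left side is at most $\mathrm{TV}(p_0,\bar p_q)$. Passing to $\hat p_q$ changes this distance by at most $\alpha/N$. Pinsker's inequality completes the proof. □

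### 5.5 Proof of Theorem 3.1

We first show that a large truncation level does not constrain an optimal fit.

**Lemma 5.6.** *Use standard weights, assume (1), and let $T\ge\kappa L^A$. Suppose all optimal fits at levels $T$ and $T+1$ have $\Delta\le\kappa L^C/M$. On the event of Lemma 5.4, every optimal $q\in\mathcal Q_T$ satisfies the following.*

1. *For some $K\le\kappa L^C$, we have $\sum_{t>K}N_t\le\kappa L^C$.*
2. *No birth raises $\mathcal L(q)$ by more than $CL$.*

*Proof.* Let $r_0$ be the factor that Lemma 5.2 assigns to $\mathcal N(0,I)$. Choose a constant $\zeta$ with $N^{-3}\tilde g_{r_0}\ge3N^{-\zeta}$ on $B$.

Keep the sharp components of $\tilde p_q$, and compress the others to accuracy $N^{-\zeta}$ by Lemma 5.3. By (6), at most $\kappa L^C$ of the original factors remain. Multiply their weights by $1-N^{-3}$ and add $r_0$ with weight $N^{-3}$. On $B$, the resulting mixture is at least $(1-N^{-3})(\tilde p_q+2N^{-\zeta})$. It has fewer than $T$ components, so Lemma 5.2 and optimality give
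$$WP_{\mathbf C}\ln\big(1+2N^{-\zeta}/\tilde p_q\big)+\mathrm{KL}_v(q)\le\kappa L^C.$$

Both terms on the left are nonnegative. The first shows that the points with $\tilde p_q(y_i)<N^{-\zeta}$ have total weight at most $\kappa L^C$. The second, together with Lemma 5.1 and $\tilde g_t\le N^{2D}$, gives a $K\le\kappa L^C$ with
$$\sum_{t>K}\tilde\pi_t\tilde g_t\le N^{-\zeta-4}.$$
The other points therefore contribute at most $2WN^{-4}$ to $\sum_{t>K}N_t$. This proves the first claim.

Now apply the same argument to an optimal $q^+\in\mathcal Q_{T+1}$. Its last two components contribute at most $N^{-\zeta}$ to $\tilde p_{q^+}$. Delete them and set $v_{T-1}=1$. This increases no cost and decreases no remaining $\tilde\pi_t$. Then add $r_0$ by a birth with $w=N^{-3}$. The result lies in $\mathcal Q_T$ and has objective at least $\mathcal L(q^+)-CL$. Hence $\sup_{\mathcal Q_{T+1}}\mathcal L\le\mathcal L(q)+CL$, which proves the second claim. □

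*Part (a).* Applying Lemma 5.2 to the $K_0$ true components shows that every optimal fit at a level above $K_0$ has
$$\Delta(q)\le CL/W.\tag{10}$$
The upper bound follows from Theorem 3.2(a). By Lemma 5.6, no birth gains more than $CL=o(s)$. So Theorem 3.2(b) gives the lower bound, and (9) holds.

*Part (b).* The upper bound follows from the first claim of Lemma 5.6. For the lower bound, put
$$S=\{t:N_t\ge sL^{-A}\},\qquad p_S=\sum_{t\in S}\tilde\pi_t\tilde g_t,\qquad R=1-p_S/\tilde p_q.$$
Splitting the indices at $K$ and using $s\ge L^A$,
$$P_{\mathbf C}R=\frac1W\sum_{t\notin S}N_t\le\frac{KsL^{-A}+\kappa L^C}{sM}\le L^{C-A}\frac\kappa M.$$
On $B$, we have $f_{\tilde p_q}-f_{p_S}\le\min\{-\ln(1-R),CL\}\le CLR$. The function $p_S$ has size $|S|+1$, so Lemma 5.4 yields
$$-\frac{\Delta(q)}2\le P_{\mathbf C}f_{\tilde p_q}\le-\frac{h^2(p_S)}{32}+\frac{C(|S|+1)L^2}M+L^{C-A}\frac\kappa M.$$
But $h^2(p_S)\ge H^2(p_0,\bar p_q)\ge\mathrm{TV}(p_0,\bar p_q)^2\ge c\kappa/M$. With (10) and large $A$, this forces $|S|\ge c\kappa/L^2$.

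*Part (c).* By (6) and (10), $\tilde p_q$ has size $\kappa L^C$. Consider the sets $E=\{x\in B:p^\circ(x)>p_0(x)\}$, where $p^\circ$ ranges over the corresponding net. They form a deterministic family of at most $\exp(\kappa L^C)$ sets.

By (9), the set belonging to a net point nearest to $\tilde p_q$ has $\int_E(\bar p_q-p_0)\ge c\sqrt{\kappa/M}$. By Hoeffding's inequality, with high probability all sets in the family satisfy
$$P_{\mathbf X}(E)-P_0(E)\le\sqrt{\kappa L^C/N}=o\big(\sqrt{\kappa/M}\big).$$
Thus some $E$ has $\int_E\bar p_q-P_{\mathbf X}(E)\ge\delta$, where $\delta=c\sqrt{\kappa/M}$ is deterministic.

Let $\Phi(\theta)=\prod_n(p_\theta/p_0)(x_n)$, and define
$$F_E(\theta)=4N\delta\Big(\int_Ep_\theta-P_{\mathbf X}(E)\Big)-2N\delta^2,\qquad Z_E=\int e^{F_E}\Phi\,d\Pi_T,\qquad Z=\int\Phi\,d\Pi_T.$$
Changing measure to $p_\theta$ and applying Hoeffding's lemma gives $\mathbb EZ_E\le1$. By Markov's inequality and a union bound, $\ln Z_E\le\kappa L^C$ for all $E$ with high probability.

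The construction behind (10), applied to $\mathbf X$ with unit weights, gives $\ln Z\ge-CL$, because the objective is a lower bound on the log evidence. Now apply (3) to the full posterior, with $F=F_E$:
$$\mathrm{KL}\big(q\|\Pi_T(\cdot|\mathbf X)\big)\ge2N\delta^2-\ln Z_E+\ln Z\ge cs\kappa-\kappa L^C.$$
Since $s\ge L^A$, the claim follows. □

### 5.6 Proofs of the corollaries

*Corollary 3.2.1.* For $s=1$ we have $\kappa=1$, so (10) and Theorem 3.2(a) suffice.

Under the second change, $s\Lambda_t$ has the original Wishart prior. The cost bound in Lemma 5.1 becomes $cs\|\bar\Lambda_t\|-C$. Repeat Section 5.3, now calling a component sharp if $\|\bar\Lambda_t\|>L^3$. We still have $\mathrm{KL}(q)/W\ge ck_\sharp L^3/M$, but the other components compress to size $L^C$. The lower bound on $\hat p_q$ persists, since $p_{\rm new}$ is only dilated by $\sqrt s$. Hence $\mathrm{err}(q)\le L^C(1/M+\Delta(q))$. By the cost formula in Lemma 5.2, each true component costs at most $C(L+s)$. So an optimal $q$ has $\Delta(q)\le CL/M$. □

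*Corollary 3.2.2.* Put $\sigma=W^{-1/(2\beta+D+2)}$ and
$$p=(1-N^{-3})\,G_\sigma*\mathcal N(0,\sigma^2I)+N^{-3}\mathcal N(0,I).$$
Lemma 5.5 and (4) give $P_{\mathbf C}\ln(p_0/p)\le L^C(\sigma^{2\beta}+1/M)$ with high probability.

Compress the first summand of $p$ by Lemma 5.3, and discard the components whose means have norm above $C\sqrt L$. Since $p\ge N^{-C}$ on $B$, the constants can be chosen so that the result is at least $(1-N^{-3})p$ there. It has at most $\sigma^{-D}L^C$ components, which is less than $N$ for the weights considered. Each costs at most $CL\sigma^{-2}$. As $\sigma^{-D-2}/W=\sigma^{2\beta}$, Lemma 5.2 shows that optimal fits at all levels $T\ge N$ satisfy
$$\Delta(q)\le L^C\big(W^{-2\beta/(2\beta+D+2)}+1/M\big).$$

The first and third claims follow from Theorem 3.2(a) by substituting $s$. In the second, $s\ge s_*$ gives $\Delta(q)\le\kappa L^C/M$, and (1) gives $T\ge N\ge\kappa L^A$. So Lemma 5.6 and both parts of Theorem 3.2 apply. □
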